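\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cc}{\mathfrak c}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax Trend Estimation in Reflected Fractional SDE]{Minimax Estimation of the Trend in Reflected Fractional SDE, in Any Dimension and for Any Hurst Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Trend estimation; Minimax rate; Skorokhod reflection problem; Sweeping process; Fractional Brownian motion}

\begin{abstract}
We find the minimax rate for the trend of an SDE with fractional noise of size $\eps$, reflected in a moving convex body of $\R^d$. The quadratic risk has order $\eps^2$ if $d=1$ or $H\ge1/2$, and order $\eps^{1/(1-H)}$ otherwise. Both rates are attained in uniform norm by Marie's kernel estimator, for which the slower rate $\eps^{2/(2-H)}$ was known when $d=1$ and $H>1/2$.
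\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Fix a horizon $T>0$ and a dimension $d\ge1$. We observe on $[0,T]$ the process $X_\eps$ given by the reflection problem
\begin{equation}\label{main}
\left\{
\begin{array}{l}
X_\eps(t)=\displaystyle\int_0^t b(X_\eps(s))ds+\eps B(t)+Y_\eps(t),\\[2mm]
-\dot Y_\eps(t)\in\mathcal N_{C(t)}(X_\eps(t))\quad|DY_\eps|\text{-a.e.},\qquad Y_\eps(0)=x_0.
\end{array}\right.
\end{equation}
The drift $b:\R^d\to\R^d$ is Lipschitz continuous and unknown. The components of $B$ are independent standard fractional Brownian motions with Hurst index $H\in]0,1[$. The sets $C(t)$ are convex bodies moving at bounded speed, $\mathcal N_{C(t)}$ denotes the normal cone, and $x_0\in C(0)$.

By a solution we mean a pair of continuous paths such that $X_\eps(t)\in C(t)$ for all $t$ and $Y_\eps$ has finite variation. The unit vector $\dot Y_\eps$ is the density of the measure $DY_\eps$ with respect to $|DY_\eps|$. Thus $Y_\eps$ acts only on the boundary, and pushes along an inward normal. Such perturbed sweeping processes were studied by Bernicot and Venel \cite{BV} and Castaing et al.\ \cite{CMR16} for Brownian noise, and by Falkowski and S\l omi\'nski \cite{FS} and Castaing et al.\ \cite{CMR} for fractional noise.

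Let $(x,y)$ solve (\ref{main}) with $\eps=0$. The quantity to estimate is the trend
\[
\tau(t):=\int_0^tb(x(s))ds+y(t)-x_0=x(t)-x_0.
\]
Given a kernel $K$ and a bandwidth $h_\eps>0$, Marie \cite{M19} proposed the estimator
\begin{equation}\label{estimator}
\widehat\tau_\eps(t):=\int_0^T\left(\frac1{h_\eps}\int_0^tK\Big(\frac{s-u}{h_\eps}\Big)du\right)dX_\eps(s).
\end{equation}
We have exchanged the two integrals of \cite{M19}, so that (\ref{estimator}) is a Riemann--Stieltjes integral for every $H$. For $d=1$ and $H>1/2$, the main result of that paper (Theorem 3.4) is
\begin{equation}\label{old}
\sup_{t\in[0,T]}\E(|\widehat\tau_\eps(t)-\tau(t)|^2)\le\cc\,(\eps^2+h_\eps^2+\eps^2h_\eps^{2H-2}),
\end{equation}
which gives at best the rate $\eps^{2/(2-H)}$. Set
\[
v_\eps:=\begin{cases}\eps^2&\text{if $d=1$ or $H\ge1/2$,}\\ \eps^{1/(1-H)}&\text{if $d\ge2$ and $H<1/2$.}\end{cases}
\]
We prove in Theorem \ref{upper} that, for all $d\ge1$, $H\in]0,1[$ and $p\ge2$,
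\begin{equation}\label{new}
\E\Big(\sup_{t\in[0,T]}|\widehat\tau_\eps(t)-\tau(t)|^p\Big)^{2/p}\le\cc\,(v_\eps+h_\eps^2).
\end{equation}
No smoothness of the boundary is required, and $v_\eps=o(\eps^{2/(2-H)})$ in every case. We also prove that $v_\eps$ is the minimax rate, even when $C$, $x_0$ and $H$ are known (Corollary \ref{minimax}).

For $d=1$, the reflection map is Lipschitz continuous in uniform norm (S\l omi\'nski and Wojciechowski \cite{SW}), and (\ref{new}) follows quickly from the argument of \cite[Lemma 3.1]{M19}. The main difficulty is the case $d\ge2$. Lipschitz estimates are known for polyhedra (Dupuis and Ishii \cite{DI}), but for general convex sets the classical estimate of Tanaka \cite{T79} is only $1/2$-H\"older, and it yields a risk of order $\eps$. We instead split the noise at the time scale $\eps^{1/(1-H)}$, where its increments are as large as those of the drift, and we treat the slow part by Gaussian integration by parts. The lower bound for $H<1/2$ comes from the same scale. There, collisions with a slightly tilted face push $X_\eps$ steadily away from $x$, so the observed path never visits the region where $b$ would have to be learned.

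Trend estimation under small noise is developed for diffusions in Kutoyants \cite{K94}, where the use of the observed path as an estimator of its limit is classical. Mishra and Prakasa Rao \cite{MP} introduced kernel estimators for fractional noise without reflection, and Prakasa Rao \cite{PR} allowed a delay. Later statistical work on reflected equations includes drift estimation with Brownian noise (Han and Zhang \cite{HZ}) and estimation of the moving set (Marie \cite{M24}). For $H=1/2$, the bound $\E(|X_\eps(t)-x(t)|^2)=O(\eps^2)$ is a standard consequence of It\^o's formula. We know of no earlier sharp bound in general convex sets for $H\ne1/2$, and of no minimax lower bound for Problem (\ref{main}).

Several of our tools are borrowed. Polygonal approximation of the noise, combined with local bounds on the variation of the reflection term, is used for fixed domains by Aida and Sasaki \cite{AS}. Deterministic bounds on the derivative of a solution with respect to the noise are used, without reflection, by Hu et al.\ \cite{HNZ} and Comte and Marie \cite{CM}. The reduction to two hypotheses is Le Cam's (see Tsybakov \cite{Tsy}).

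Pathwise estimates are collected in Section \ref{sec2}. The bound (\ref{new}) is proved in Section \ref{sec3}, and the lower bounds in Section \ref{sec4}.

\medskip\noindent\textbf{Notations and basic properties:}
\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm and $(e_1,\dots,e_d)$ is the canonical basis. For $z\in\R^d$, $z':=(z_2,\dots,z_d)$. Balls are closed.
\item If $D$ is closed and convex and $z\in D$, then $\mathcal N_D(z)$ is the set of $n\in\R^d$ such that $\langle n,w-z\rangle\le0$ for all $w\in D$. If $D$ is a finite intersection of half-spaces near $z$, this cone is generated by the outward normals of the constraints active at $z$.
\item For a path $f$, we write $f(s,t):=f(t)-f(s)$ and $\|f\|_\infty:=\sup_{[0,T]}|f|$. Its total variation and its $\alpha$-H\"older seminorm on $[s,t]$ are $\|f\|_{1\text{-var},s,t}$ and $\|f\|_{\alpha,s,t}$.
\item $\|\cdot\|_{\mathbb L^p}$ is the norm of $\mathbb L^p(\PP)$.
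\item $\Theta_0(L)$ is the set of maps $b:\R^d\to\R^d$ with $|b(0)|+\|b\|_{\rm Lip}\le L$.
\item Positive numbers $L,\Lambda,r,R$ with $R\ge4r$ are fixed throughout. The letter $\cc$ denotes a positive constant that may change from line to line. Unless otherwise stated, it depends only on $d,H,T,L,\Lambda,r,R$, and on $p$, $\alpha$, $K$ where these appear.
\end{enumerate}

\section{Preliminaries}\label{sec2}

The results of this section are deterministic. Let $\mathcal C$ be the class of pairs $(C,x_0)$ with the following properties:
\begin{itemize}
\item each $C(t)$ is compact and convex, lies in the ball of center $0$ and radius $R$, and contains some ball of radius $r$;
\item $t\mapsto C(t)$ is $\Lambda$-Lipschitz for the Hausdorff distance, and $x_0\in C(0)$.
\end{itemize}
Every moving interval allowed in \cite{M19} is of this type for suitable $r,R,\Lambda$.

\begin{assumption}\label{model}
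$(C,x_0)\in\mathcal C$ and $b\in\Theta_0(L)$.
\end{assumption}

Under this assumption, $|b|\le M:=L(1+R)$ on every $C(t)$. A \emph{driver} is a continuous path $\varphi:[0,T]\to\R^d$ with $\varphi(0)=0$. To a driver we attach the problem
\begin{equation}\label{generic}
\left\{
\begin{array}{l}
X(t)=\displaystyle\int_0^t b(X(s))ds+\varphi(t)+Y(t)\in C(t),\\[2mm]
-\dot Y(t)\in\mathcal N_{C(t)}(X(t))\quad|DY|\text{-a.e.},\qquad Y(0)=x_0.
\end{array}\right.
\end{equation}
If $(X,Y)$ and $(\widetilde X,\widetilde Y)$ solve it, possibly for different drivers, the definition of the normal cone gives the inequality of measures
\begin{equation}\label{monotone}
\langle X-\widetilde X,DY-D\widetilde Y\rangle\le0.
\end{equation}

\begin{proposition}\label{wellposed}
Under Assumption \ref{model}, Problem (\ref{generic}) has exactly one solution $(X^\varphi,Y^\varphi)$, and $\varphi\mapsto X^\varphi$ is continuous in uniform norm.
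\end{proposition}

\begin{proof}
For $b=0$, the statement is known for every Hausdorff continuous multifunction whose values are compact and convex with nonempty interior. See \cite[Lemma 2.2 and Theorem 2.3]{CMR16}, recalled in \cite[Section 2.1]{CMR}. Let $\Gamma(\varphi)$ be the first component of that solution.

For general $b$, the map $\psi\mapsto\int_0^\cdot b(\Gamma(\varphi+\psi)(s))ds$ is continuous from the compact convex set of $M$-Lipschitz drivers into itself. Schauder's theorem gives a fixed point, hence a solution. By (\ref{monotone}), two solutions satisfy $|X(t)-\widetilde X(t)|^2\le2L\int_0^t|X-\widetilde X|^2ds$, so they are equal. Finally, if $\varphi_n\to\varphi$, every cluster point of the corresponding fixed points is the fixed point for $\varphi$. This gives continuity.
\end{proof}

In particular, $X_\eps=X^{\eps B}$ and $x=X^0$. The next proposition compares two drivers. Its second part is a version of Tanaka's inequality \cite{T79}, and its third part is the scalar estimate behind \cite[Lemma 3.1]{M19}.

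\begin{proposition}\label{comparison}
Under Assumption \ref{model}, let $\varphi,\psi$ be drivers, $\rho:=\varphi-\psi$ and $Z:=X^\varphi-X^\psi$.
\begin{enumerate}
\item If $\rho$ is Lipschitz continuous with derivative $\rho'$, then for $s\le t$ and $p\ge2$,
\begin{align}
|Z(t)|^p&\le|Z(s)|^p+p\int_s^t\big(L|Z|^p+|Z|^{p-2}\langle Z,\rho'\rangle\big)du,\label{energy}\\
|Z(t)|&\le e^{L(t-s)}\big(|Z(s)|+\|\rho\|_{1\text{\rm-var},s,t}\big).\label{bv}
\end{align}
\item In all cases,
\[
\|Z\|_\infty^2\le\cc\Big(\|\rho\|_\infty^2+\int_0^T|\rho|\,(|DY^\varphi|+|DY^\psi|)\Big).
\]
\item If $d=1$, then $\|Z\|_\infty\le2e^{LT}\|\rho\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The path $Z$ is continuous with finite variation. If $\Phi$ is nondecreasing and $C^1$, the chain rule and (\ref{monotone}) give
\[
\Phi(|Z(t)|^2)-\Phi(|Z(s)|^2)\le2\int_s^t\Phi'(|Z|^2)\big(L|Z|^2+\langle Z,\rho'\rangle\big)du.
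\]
The choice $\Phi(a)=a^{p/2}$ is (\ref{energy}). For (\ref{bv}), take $\Phi(a)=(a+\eta)^{1/2}$, let $\eta\downarrow0$ and apply Gronwall's lemma.

(2) The path $U:=Z-\rho$ has finite variation and starts from $0$. By (\ref{monotone}),
\[
\tfrac12|U(t)|^2\le L\int_0^t|U|(|U|+|\rho|)du+\int_0^t|\rho|\,(|DY^\varphi|+|DY^\psi|).
\]
Gronwall's lemma gives the claim.

(3) Suppose that $|U(t)|>\|\rho\|_\infty$, and let $s$ be the last time before $t$ at which $|U(s)|=\|\rho\|_\infty$. On $]s,t]$, $Z$ and $U$ have the same constant sign, so (\ref{monotone}) gives $|U(t)|\le\|\rho\|_\infty+L\int_s^t|Z|du$. Hence $|Z(t)|\le2\|\rho\|_\infty+L\int_0^t|Z|du$ for every $t$, and Gronwall's lemma applies again.
\end{proof}

We also need a bound on the variation of $Y^\varphi$ that is linear in the driver on short intervals. It is an analogue, for moving convex sets, of an estimate in \cite{AS}.

\begin{proposition}\label{variation}
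Under Assumption \ref{model}, let $\alpha\in]0,1[$, $s<t$ and $m:=(t-s)^\alpha\|\varphi\|_{\alpha,s,t}$. Then
\[
\|Y^\varphi\|_{1\text{\rm-var},s,t}\le\cc\,(t-s+m+m^{1/\alpha}).
\]
In particular, $\|x\|_{\rm Lip}\le\cc$.
\end{proposition}

\begin{proof}
We drop the superscript and write $V:=\|Y\|_{1\text{-var},s,t}$. Assume first that
\[
\omega:=m+(M+\Lambda)(t-s)\le r/2.
\]
For $u\in[s,t]$, put $U(u):=X(s)+Y(s,u)$. Then $|U(u)-X(u)|\le m+M(t-s)$. Moreover, each point of $C(s)$ is within $\Lambda(t-s)$ of $C(u)$. So, for $|DY|$-almost every $u\in[s,t]$,
\begin{equation}\label{normal}
\langle\dot Y(u),U(u)-z\rangle\le\omega\qquad\text{for all }z\in C(s).
\end{equation}
Take $z=X(s)$ and integrate against $|DY|$. This gives $|Y(s,t)|^2\le2\omega V$.

Now let $z_0$ be the center of a ball of radius $r$ in $C(s)$, and take $z=z_0-r\dot Y(u)$ in (\ref{normal}). We get $\langle\dot Y(u),U(u)-z_0\rangle\le-r/2$, and after integration
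\[
rV\le|U(s)-z_0|^2-|U(t)-z_0|^2\le2|X(s)-z_0|\,|Y(s,t)|\le4R\sqrt{2\omega V}.
\]
Thus $V\le32(R/r)^2\omega$.

In general, cut $[s,t]$ into $n$ equal parts. On each part, the corresponding $\omega$ is at most $mn^{-\alpha}+(M+\Lambda)(t-s)/n$. This is at most $r/2$ for some $n\le\cc(1+m^{1/\alpha})$. Summing over the parts gives $V\le\cc(t-s+mn^{1-\alpha})$, and the bound follows. The last assertion is the case $\varphi=0$.
\end{proof}

\section{Convergence of the trend estimator}\label{sec3}

We begin with a polygonal noise. For $n\ge1$, let $\delta:=T/n$ and $t_k:=k\delta$, and let $B^n$ be the piecewise linear interpolation of $B$ at $t_0,\dots,t_n$.

\begin{lemma}\label{polygonal}
Under Assumption \ref{model}, for every $p>2$,
\[
\big\|\,\|X^{\eps B^n}-x\|_\infty\big\|_{\mathbb L^p}\le\cc\,\sigma_n,
\qquad\text{where }\sigma_n^2:=\eps^2(\delta^{2H-1}+T^{2H-1}).
\]
The constant depends only on $d$, $p$, $L$ and $T$.
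\end{lemma}

\begin{proof}
\emph{Step 1: covariances.} For $0\le k<n$, let $\xi_k:=B(t_k,t_{k+1})$, with coordinates $\xi_k^i$, and let $\gamma_{jk}:=\E(\xi_j^1\xi_k^1)$. Then $\gamma_{kk}=\delta^{2H}$, and $\gamma_{jk}$ has the sign of $H-1/2$ for $j\ne k$. Also,
\[
\sum_j\gamma_{jk}=\E(B_1(T)\xi_k^1)
=\tfrac12\big(t_{k+1}^{2H}-t_k^{2H}+(T-t_k)^{2H}-(T-t_{k+1})^{2H}\big)\ge0.
\]
Hence $\sum_j|\gamma_{jk}|\le2HT^{2H-1}\delta$ if $H\ge1/2$, and $\sum_j|\gamma_{jk}|\le2\gamma_{kk}$ if $H<1/2$. In both cases,
\begin{equation}\label{rowsum}
\eps^2\delta^{-1}\sum_j|\gamma_{jk}|\le2\sigma_n^2.
\end{equation}

\emph{Step 2: switching the noise off at time $s$.} Let $X^{(s)}$ be the solution with driver $\eps B^n(\cdot\wedge s)$, and put $Z_s:=X^{(T)}-X^{(s)}$. By (\ref{bv}), $Z_s=0$ on $[0,s]$. We claim that
\begin{equation}\label{increment}
\|Z_s(t)\|_{\mathbb L^p}\le\cc\,\sigma_n(t-s)^{1/2}\qquad(s\le t).
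\end{equation}

Changing one increment $\xi_j$ by a vector $a$ changes each of the two drivers by a Lipschitz path of total variation at most $\eps|a|$. By (\ref{bv}), $Z_s(u)$ is therefore a bounded Lipschitz function of the nondegenerate Gaussian vector $(\xi_j^i)$, and
\[
|\partial Z_s(u)/\partial\xi_j^i|\le2\eps e^{LT}\quad\text{a.e.}
\]
The map $F(z):=|z|^{p-2}z$ has a differential of norm at most $(p-1)|z|^{p-2}$. Put $f(u):=\E(|Z_s(u)|^p)$. Gaussian integration by parts, (\ref{rowsum}) and Jensen's inequality give, for every $k$,
\begin{align*}
\frac\eps\delta\E\langle F(Z_s(u)),\xi_k\rangle
&=\frac\eps\delta\sum_{i=1}^d\sum_j\gamma_{jk}\,\E\Big(\frac{\partial}{\partial\xi_j^i}F_i(Z_s(u))\Big)\\
&\le4d(p-1)e^{LT}\sigma_n^2f(u)^{1-2/p}.
\end{align*}
On $]s,T[\,\cap\,]t_k,t_{k+1}[$, the difference of the two drivers has derivative $\eps\xi_k/\delta$. Taking expectations in (\ref{energy}),
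\[
f(t)\le pL\int_s^tf(u)du+\cc\,\sigma_n^2\int_s^tf(u)^{1-2/p}du.
\]
By Gronwall's lemma, the finite number $f^*:=\sup_{[s,t]}f$ satisfies $f^*\le\cc\,\sigma_n^2(t-s)(f^*)^{1-2/p}$. This proves (\ref{increment}).

\emph{Step 3: chaining.} Let $D(t):=e^{-Lt}|X^{(T)}(t)-x(t)|$. After time $s$, the drivers of $X^{(s)}$ and $x$ differ by a constant. Since $X^{(s)}(s)=X^{(T)}(s)$, (\ref{bv}) gives
\[
D(t)\le D(s)+|Z_s(t)|\qquad(s\le t).
\]
Write $s_{l,i}:=iT2^{-l}$. If $t/T$ is dyadic, then $[0,t]$ is a union of consecutive intervals $[s_{l,i},s_{l,i+1}]$, with at most one interval for each $l\ge0$. As $D$ is continuous and $D(0)=0$,
\[
\|D\|_\infty\le\sum_{l\ge0}\max_{0\le i<2^l}|Z_{s_{l,i}}(s_{l,i+1})|.
\]
By (\ref{increment}), the right-hand side has $\mathbb L^p$ norm at most $\cc\,\sigma_n\sum_l2^{l/p-l/2}$. The series converges because $p>2$.
\end{proof}

\begin{proposition}\label{smallnoise}
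Under Assumption \ref{model}, for all $p\ge2$ and $\eps\in]0,1]$,
\[
\big\|\,\|X_\eps-x\|_\infty\big\|_{\mathbb L^p}^2\le\cc\,v_\eps.
\]
\end{proposition}

\begin{proof}
For $d=1$, use Proposition \ref{comparison}.(3) and the fact that $\|B\|_\infty$ has all moments. Let $d\ge2$. It is enough to treat $p>2$.

Put $\alpha:=H/2$, $\eta:=\eps\delta^H$ and $\zeta_k:=\delta^{\alpha-H}\|B\|_{\alpha,t_k,t_{k+1}}$. By scaling, each $\zeta_k$ is distributed as the $\alpha$-H\"older seminorm on $[0,1]$ of a $d$-dimensional fractional Brownian motion, which has all moments.

On $[t_k,t_{k+1}]$ we have $\eps|B-B^n|\le\eta\zeta_k$. On the same interval, the number $m$ of Proposition \ref{variation} is at most $\eta\zeta_k$ for both drivers $\eps B$ and $\eps B^n$. Propositions \ref{comparison}.(2) and \ref{variation} then give
\[
\|X_\eps-X^{\eps B^n}\|_\infty^2\le\cc\sum_{k=0}^{n-1}\eta\zeta_k\big(\delta+\eta\zeta_k+(\eta\zeta_k)^{1/\alpha}\big).
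\]
Since $\eta\le T^H$, we have $\eta^{1/\alpha}\le\cc\,\eta$. By Minkowski's inequality, the right-hand side has $\mathbb L^{p/2}$ norm at most $\cc\,n\eta(\delta+\eta)$. Together with Lemma \ref{polygonal}, this yields
\[
\big\|\,\|X_\eps-x\|_\infty\big\|_{\mathbb L^p}^2\le\cc\,(\eps^2+\eps\delta^H+\eps^2\delta^{2H-1}).
\]
Choose $n:=\lceil\eps^{-1/(1-H)}\rceil$. The last two terms are then both of order $\eps^{1/(1-H)}$, and $\eps^2+\eps^{1/(1-H)}\le2v_\eps$.
\end{proof}

When $H\ge1/2$, one may instead let $n\to\infty$ in Lemma \ref{polygonal}, using Proposition \ref{wellposed} and Fatou's lemma. In that case, the constant in Proposition \ref{smallnoise} does not depend on $r$, $R$ or $\Lambda$.

The following condition on the kernel covers the bounded, compactly supported kernels of \cite{M19}.

\begin{assumption}\label{kernel}
$K$ is a bounded probability density on $\R$, and $\int|u|K(u)du<\infty$.
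\end{assumption}

\begin{theorem}\label{upper}
Let $d\ge1$, $H\in]0,1[$ and $p\ge2$. Under Assumptions \ref{model} and \ref{kernel}, for all $\eps\in]0,1]$ and $h_\eps>0$,
\[
\E(\|\widehat\tau_\eps-\tau\|_\infty^p)^{2/p}\le\cc\,(v_\eps+h_\eps^2).
\]
\end{theorem}

\begin{proof}
Write $h:=h_\eps$ and $\Pi(s):=0\vee(s\wedge T)$. The integrand in (\ref{estimator}) is the Lipschitz function
\[
k_t(s):=\int_{(s-t)/h}^{s/h}K(u)du=\int_\R K(u)\mathbf 1_{[hu,hu+t]}(s)du.
\]
For every continuous path $f$,
\[
\int_0^Tk_t(s)df(s)=\int_\R K(u)\big(f(\Pi(t+hu))-f(\Pi(hu))\big)du.
\]
Indeed, this is Fubini's theorem when $f$ is $C^1$, and both sides are continuous in $f$ for the uniform norm (integrate by parts on the left). Take $f=X_\eps$ and subtract $\tau(t)=x(t)-x(0)$. We obtain
\[
\|\widehat\tau_\eps-\tau\|_\infty\le2\|X_\eps-x\|_\infty+2h\|x\|_{\rm Lip}\int_\R|u|K(u)du.
\]
Propositions \ref{variation} and \ref{smallnoise} complete the proof.
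\end{proof}

Unlike (\ref{old}), this bound does not deteriorate for small bandwidths. The estimator is consistent as soon as $h_\eps\to0$, so the condition $\eps=o(h_\eps^{1-H})$ of \cite{M19} can be dropped. The bandwidth can also be chosen without knowing $H$.

\begin{corollary}\label{bandwidth}
Under Assumptions \ref{model} and \ref{kernel}, if $0<h_\eps\le\eps\le1$, then $\E(\|\widehat\tau_\eps-\tau\|_\infty^2)\le\cc\,v_\eps$.
\end{corollary}

This follows from Theorem \ref{upper} because $\eps^2\le v_\eps$. By Proposition \ref{smallnoise}, the unsmoothed estimator $X_\eps-x_0$ satisfies the same bound.

\section{Optimality of the rate}\label{sec4}

For $(C,x_0)\in\mathcal C$, define the minimax risk
\[
\mathcal R_\eps(C,x_0):=\inf_{\widetilde\tau}\ \sup_{b\in\Theta_0(L)}\ \sup_{t\in[0,T]}\E(|\widetilde\tau(t)-\tau(t)|^2).
\]
The infimum runs over all estimators based on the path $X_\eps$. They may depend on every parameter of the model except $b$. The loss is that of (\ref{old}), so the lower bounds below also hold for the larger loss in (\ref{new}).

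Let $b_0,b_1\in\Theta_0(L)$ have trends $\tau_0,\tau_1$, and let $P_0,P_1$ be the corresponding laws of $X_\eps$. Integrating the inequality $|\widetilde\tau(t)-\tau_0(t)|^2+|\widetilde\tau(t)-\tau_1(t)|^2\ge|\tau_0(t)-\tau_1(t)|^2/2$ against $P_0\wedge P_1$ gives Le Cam's bound
\begin{equation}\label{lecam}
\mathcal R_\eps(C,x_0)\ge\tfrac14|\tau_0(t)-\tau_1(t)|^2\big(1-d_{\rm TV}(P_0,P_1)\big),\qquad t\in[0,T].
\end{equation}
If $X_\eps$ is the solution for $b_0$, then
\begin{equation}\label{coupling}
1-d_{\rm TV}(P_0,P_1)\ge\PP\big(b_1(X_\eps(t))=b_0(X_\eps(t))\text{ for all }t\in[0,T]\big).
\end{equation}
Indeed, on this event the solutions for $b_0$ and $b_1$ coincide, by uniqueness.

\begin{proposition}\label{parametric}
Let $d\ge1$, $H\in]0,1[$ and $(C,x_0)\in\mathcal C$, with $x_0$ in the interior of $C(0)$. Then $\liminf_{\eps\to0}\eps^{-2}\mathcal R_\eps(C,x_0)>0$.
\end{proposition}

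\begin{proof}
Suppose that $C(0)$ contains the ball of center $x_0$ and radius $2r_0>0$. Comparing support functions shows that $C(t)$ contains the concentric ball of radius $r_0$ for $t\le t_0:=T\wedge(r_0/\Lambda)$. Take $b_0=0$ and $b_1=\eps e_1$. For small $\eps$, we have $b_1\in\Theta_0(L)$, $\tau_0(t_0)=0$ and $\tau_1(t_0)=\eps t_0e_1$.

The measures $P_0$ and $P_1$ are the images, under one and the same map, of the laws of $B$ and of $(B(t)+te_1)_{t\le T}$. These two laws do not depend on $\eps$, and they are equivalent for every $H\in]0,1[$ (Norros et al.\ \cite{NVV}). So $1-d_{\rm TV}(P_0,P_1)$ is bounded away from $0$, and (\ref{lecam}) gives the result.
\end{proof}

From now on, $d\ge2$ and $H<1/2$. We construct a moving set whose floor has two faces. A horizontal face oscillates and lifts $x$. A slightly tilted face follows just below it and never pushes $x$. When the horizontal face retreats, the noise drives $X_\eps$ into the tilted face, which always deflects it to the same side.

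Put $\lambda:=\min\{\Lambda/10,r/(2T)\}$. Call a triple $(S,q,\theta)$ \emph{admissible} if:
\begin{itemize}
\item $S\subset[0,T]$ is closed and contains $\{0\}\cup[T/2,T]$;
\item $q:[0,T]\to[0,T]$ is $1$-Lipschitz, and $q(t)\ge t-\max(S\cap[0,t])$ for all $t$;
\item $\theta:[0,T]\to[0,1/2]$ is nondecreasing and $(\lambda/r)$-Lipschitz.
\end{itemize}
For such a triple, define
\begin{gather}
g_1(t):=\lambda(t-9\,{\rm dist}(t,S)),\qquad g_2(t):=\lambda(t-q(t)),\nonumber\\
G_t(w):=\max\{g_1(t),\,g_2(t)-\theta(t)w\},\nonumber\\
C(t):=\{z\in\R^d:|z'|\le r,\ G_t(z_2)\le z_1\le3r\}.\label{set}
\end{gather}
For $|w|\le r$, we have $|G_t(w)|\le\lambda T+r/2\le r$, and $t\mapsto G_t(w)$ is $10\lambda$-Lipschitz. So $C$ is $\Lambda$-Lipschitz. Each $C(t)$ is compact and convex, contains the ball of center $2re_1$ and radius $r$, and lies in the ball of center $0$ and radius $4r$. Since $G_0(0)=0$, it follows that $(C,0)\in\mathcal C$.

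Given $\delta>0$ and an integer $N\ge1$, a \emph{$(\delta,N)$-block} is an interval $I=[a,a+N\delta]\subset[0,T/2]$ such that
\[
S\cap I=\{a+k\delta:0\le k\le N\},\qquad q=\delta\ \text{ and }\ \theta=N^{-1/2}\ \text{ on }I.
\]

\begin{lemma}\label{positive}
If $\beta$ is a real fractional Brownian motion on $\R_+$ of index $H<1/2$, then
\[
\pi_0:=\PP\big(\beta(u)+\lambda u/2\ge4\lambda\text{ for all }u\ge1/3\big)>0.
\]
\end{lemma}

\begin{proof}
Almost surely, $\beta(u)/u\to0$ as $u\to\infty$. So there is $A>0$ such that, with positive probability, $\beta(u)+\lambda u/2\ge-A$ for all $u$. For $u\ge1/3$,
\[
k(u):=\E(\beta(u)\beta(1))=\tfrac12(u^{2H}+1-|u-1|^{2H})\ge\tfrac12(u\wedge1)^{2H}\ge\tfrac16.
\]
With $c:=6(A+4\lambda)$, the path $\beta+ck$ therefore satisfies the required inequality with positive probability. Its law is that of $\beta$ under the measure $\exp(c\beta(1)-c^2/2)\,\PP$, which is equivalent to $\PP$.
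\end{proof}

\begin{lemma}\label{block}
There are constants $c_0,c_1>0$, depending only on $d,H,T,L,\Lambda,r,R$, with the following property. Suppose that an admissible triple has a $(\delta,N)$-block, and that
\[
1\le\eps\delta^{H-1}\le2,\qquad\eps\le c_0\min\{1,\delta\sqrt N\}.
\]
Then the multifunction (\ref{set}) satisfies $\mathcal R_\eps(C,0)\ge c_1N\delta^2$.
\end{lemma}

\begin{proof}
Take $b_0=0$, and let $(X,Y)$ be the corresponding solution to (\ref{main}). Its coordinates satisfy $X_i=\eps B_i+Y_i$. Let $I=[a,a+N\delta]$ be the block, and put
\[
\varrho:=\pi_0\lambda\delta\sqrt N/4.
\]
Since $N\delta\le T/2$, we have $\varrho\le\lambda T/8$.

\emph{Step 1: the noiseless path.} Let $\bar g(t):=\max_{s\le t}g_1(s)$. By admissibility,
\[
g_2(t)\le\lambda\max(S\cap[0,t])\le\bar g(t)\le\lambda t,
\]
and $\bar g(t)=\lambda t$ for $t\ge T/2$. Thus $\bar g(t)e_1\in C(t)$. The function $\bar g$ increases only when $\bar g=g_1$, and at such times $-e_1$ lies in the normal cone. Hence $x=\bar ge_1$.

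\emph{Step 2: a good event.} For $0\le k<N$, put $s_k:=a+(k+1/3)\delta$, $u_k:=a+(k+2/3)\delta$ and
\[
J_k:=\inf_{0\le s\le s_k}\big(\lambda(u_k-s)-\eps B_1(s,u_k)\big).
\]
The process $\beta(u):=\delta^{-H}(B_1(u_k-\delta u)-B_1(u_k))$, $0\le u\le u_k/\delta$, is a fractional Brownian motion. With $\sigma:=\eps\delta^{H-1}\in[1,2]$,
\[
J_k=\delta\inf_{1/3\le u\le u_k/\delta}(\lambda u+\sigma\beta(u))
\ge\delta\sigma\inf_{1/3\le u\le u_k/\delta}(\lambda u/2+\beta(u)).
\]
Therefore $\PP(J_k\ge4\lambda\delta)\ge\pi_0$. The number $N^*$ of indices $k$ with $J_k\ge4\lambda\delta$ is at most $N$ and has mean at least $\pi_0N$. It follows that $\PP(N^*\ge\pi_0N/2)\ge\pi_0/2$. Define
\[
\Omega_*:=\{N^*\ge\pi_0N/2\}\cap\{\|X-x\|_\infty\le\lambda T/8\}\cap\{\eps\|B_2\|_\infty\le\varrho\}.
\]
By Proposition \ref{smallnoise} and Markov's inequality, $\PP(\Omega_*)\ge\pi_0/4$ if $c_0$ is small enough.

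\emph{Step 3: the deflection.} We work on $\Omega_*$. There $|X'|<r$ and $X_1<3r$, so only the two faces of the floor can be active. Their inward normals are $e_1$ and $e_1+\theta(t)e_2$. Consequently:
\begin{itemize}
\item $Y_1$ and $Y_2$ are nondecreasing and start from $0$;
\item $DY_1$ is carried by the closed set $\{t:X_1(t)=G_t(X_2(t))\}$;
\item $DY_2=\theta\,DY_1$ on $\{t:X_1(t)>g_1(t)\}$.
\end{itemize}
We claim that
\begin{equation}\label{deflection}
Y_2(a+N\delta)\ge2\varrho.
\end{equation}
Suppose not. Then, on $[0,a+N\delta]$, we have $|X_2|\le3\varrho$ and $\theta|X_2|\le3\varrho N^{-1/2}\le\lambda\delta$. Hence
\begin{align}
G_t(X_2(t))&\le\lambda(t+\delta)&&\text{for }t\in[0,a+N\delta],\label{floorup}\\
X_1(t)&\ge\lambda(t-2\delta)&&\text{for }t\in I.\label{floordown}
\end{align}
If $Y_1(s_k)>0$, then $Y_1(s_k)=G_s(X_2(s))-\eps B_1(s)$, where $s$ is the last point of increase of $Y_1$ in $[0,s_k]$. So (\ref{floorup}) gives
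\[
Y_1(s_k)\le\sup_{0\le s\le s_k}\big(\lambda(s+\delta)-\eps B_1(s)\big).
\]
This also holds when $Y_1(s_k)=0$, as one sees by taking $s=0$. By (\ref{floordown}), $Y_1(u_k)\ge\lambda(u_k-2\delta)-\eps B_1(u_k)$. Subtracting,
\[
Y_1(s_k,u_k)\ge J_k-3\lambda\delta.
\]
For $t\in[s_k,u_k]$, we have ${\rm dist}(t,S)\ge\delta/3$, so $g_1(t)\le\lambda(t-3\delta)<X_1(t)$. Thus $Y_2(s_k,u_k)=N^{-1/2}Y_1(s_k,u_k)$. Summing over the indices counted by $N^*$ gives
\[
Y_2(a+N\delta)\ge N^*N^{-1/2}\lambda\delta\ge2\varrho,
\]
a contradiction. This proves (\ref{deflection}). Together with the definition of $\Omega_*$, it shows that
\begin{equation}\label{avoid}
X_1\le5\lambda T/8\ \text{ on }[0,T/2],\qquad X_2\ge\varrho\ \text{ on }[T/2,T].
\end{equation}

\emph{Step 4: a drift that the observation misses.} Define
\[
b_1(z):=L\min\{(\varrho-z_2)_+,(z_1-5\lambda T/8)_+\}\,e_2.
\]
This map is $L$-Lipschitz and vanishes at $0$, so it lies in $\Theta_0(L)$. By (\ref{avoid}), it vanishes along $X$ on $\Omega_*$. Hence (\ref{coupling}) gives $1-d_{\rm TV}(P_0,P_1)\ge\pi_0/4$.

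Let $w$ solve
\[
\frac{dw}{dt}=L\min\{(\varrho-w)_+,(\bar g-5\lambda T/8)_+\},\qquad w(0)=0.
\]
Then $0\le w\le\varrho\le r$, so $\bar g(t)e_1+w(t)e_2\in C(t)$. As in Step 1, this path is the noiseless solution for $b_1$, with reflection term $\bar ge_1$. On $[3T/4,T]$, we have $\bar g-5\lambda T/8\ge\lambda T/8\ge\varrho$, and so $dw/dt=L(\varrho-w)$. Therefore
\[
|\tau_1(T)-\tau_0(T)|=w(T)\ge(1-e^{-LT/4})\varrho.
\]
The lemma now follows from (\ref{lecam}).
\end{proof}

\begin{theorem}\label{lower}
Let $d\ge2$ and $H<1/2$.
\begin{enumerate}
\item For every small enough $\eps$, there is $(C,0)\in\mathcal C$ such that $\mathcal R_\eps(C,0)\ge\cc\,\eps^{1/(1-H)}$.
\item For every $\kappa>0$, there is $(C,0)\in\mathcal C$, independent of $\eps$, such that
\[
\liminf_{\eps\to0}\ \eps^{-1/(1-H)}|\log\eps|^{1+\kappa}\,\mathcal R_\eps(C,0)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $\delta:=\eps^{1/(1-H)}$, $N:=\lfloor T/(2\delta)\rfloor$ and
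\[
S:=\{0,\delta,\dots,N\delta\}\cup[N\delta,T],\qquad q\equiv\delta,\qquad\theta\equiv N^{-1/2}.
\]
For small $\eps$, this triple is admissible and $[0,N\delta]$ is a block. Moreover, $\eps\delta^{H-1}=1$ and $N\delta^2\sim T\delta/2$. Since $H<1/2$, we have $\eps^2=\delta^{2-2H}=o(N\delta^2)$. So Lemma \ref{block} applies.

(2) For $j\ge j_0$, with $j_0$ to be chosen large, put
\[
a_j:=j^{-\kappa},\quad\delta_j:=2^{-j},\quad N_j:=\Big\lfloor\frac{a_{j-1}-a_j}{2\delta_j}\Big\rfloor,\quad I_j:=[a_j,a_j+N_j\delta_j].
\]
Then $N_j\delta_j\sim\kappa j^{-1-\kappa}/2$, and the gap between $I_j$ and $I_{j-1}$ has length at least $N_j\delta_j$.

Obtain $S$ by removing from $[0,T]$ the intervals $]a_j+k\delta_j,a_j+(k+1)\delta_j[$ for $j\ge j_0$ and $0\le k<N_j$. Set $q=\delta_j$ and $\theta=N_j^{-1/2}$ on $I_j$. Extend both functions affinely across the gaps, by constants to the right of $I_{j_0}$, and by $0$ at time $0$.

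The values $\delta_j$ and $N_j^{-1/2}$ decay exponentially and the gaps only polynomially, so the slopes tend to $0$ as $j\to\infty$. Also $N_{j+1}/N_j\to2$, so $\theta$ is nondecreasing if $j_0$ is large. Hence, for large $j_0$, the triple is admissible and each $I_j$ is a $(\delta_j,N_j)$-block.

Consecutive values of $\delta_j^{H-1}$ have ratio $2^{1-H}\in]1,2[$. For every small $\eps$, we can thus choose $j\ge j_0$ with $1\le\eps\delta_j^{H-1}\le2$. Then $\delta_j$ is of order $\eps^{1/(1-H)}$ and $j$ is of order $|\log\eps|$. So $N_j\delta_j^2$ is of order $\eps^{1/(1-H)}|\log\eps|^{-1-\kappa}$, which is much larger than $\eps^2$. Lemma \ref{block} gives the result.
\end{proof}

Combining Corollary \ref{bandwidth}, Proposition \ref{parametric} and Theorem \ref{lower}.(1) gives the minimax rate.

\begin{corollary}\label{minimax}
For all $d\ge1$ and $H\in]0,1[$, there is $\cc\ge1$ such that, for every small enough $\eps$,
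\[
\cc^{-1}v_\eps\le\sup_{(C,x_0)\in\mathcal C}\mathcal R_\eps(C,x_0)\le\cc\,v_\eps.
\]
Under Assumption \ref{kernel}, the estimator $\widehat\tau_\eps$ attains this rate whenever $0<h_\eps\le\eps$.
\end{corollary}

Our last result shows that, from dimension three on, the slow rate does not require the set to move.

\begin{proposition}\label{static}
Let $d\ge3$ and $H<1/2$. For every small enough $\eps$, there is $(C,0)\in\mathcal C$, with $C$ constant in time, such that $\mathcal R_\eps(C,0)\ge\cc\,\eps^{1/(1-H)}$.
\end{proposition}

\begin{proof}
Put $\delta:=\eps^{1/(1-H)}$, $\theta:=\sqrt\delta$ and $\nu:=L/4$. Note that $\eps\delta^H=\delta$ and $\eps=o(\theta)$. Let
\[
C:=\{z:|z'|\le r,\ (|z_3|-\theta z_2-\delta)_+\le z_1\le7r/2\}.
\]
For $\theta\le1/2$, this set contains the ball of center $(5r/2)e_1$ and radius $r$, and $(C,0)\in\mathcal C$.

\emph{Step 1: the noise.} Define
\begin{align*}
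Q(t)&:=\sup_{0\le s\le t}\big(\eps B_1(s,t)-\nu(t-s)/2\big),\\
\mathcal T&:=\{t\in[0,T/4]:\eps|B_3(t,t+\delta)|\ge Q(t)+Q(t+\delta)+7\delta\}.
\end{align*}
By scaling, $Q(t)/\delta$ is stochastically dominated by the finite variable $\sup_{u\ge0}(\beta(u)-\nu u/2)$, with $\beta$ as in Lemma \ref{positive}. The variable $\eps B_3(t,t+\delta)/\delta$ is standard normal and independent of $Q$. So $\PP(t\in\mathcal T)\ge\pi_1$ for all $t\in[0,T/4]$, where $\pi_1>0$ depends only on $H$ and $L$. By Fubini's theorem, the event $\{{\rm Leb}(\mathcal T)\ge\pi_1T/8\}$ has probability at least $\pi_1/2$. Fix $\mu\in]0,1]$, independent of $\eps$, with $\mu(1+4/\nu)\le\pi_1T/8$.

\emph{Step 2: two drifts.} For small $\eps$, the maps
\[
b_0:=-\nu e_1-\frac{\mu\theta}Te_2,\qquad b_1(z):=b_0+\frac L2\Big(-z_2-\frac{3\mu\theta}4\Big)_+e_2
\]
belong to $\Theta_0(L)$. Let $w_0(t):=-\mu t/T$, and let $w_1$ solve
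\[
\frac{dw_1}{dt}=-\frac\mu T+\frac L2\Big(-w_1-\frac{3\mu}4\Big)_+,\qquad w_1(0)=0.
\]
These functions do not depend on $\eps$, and $-1\le w_0\le w_1\le0$. Moreover $w_1(T)>w_0(T)$, because $w_0$ falls below $-3\mu/4$. Since $\theta^2=\delta$, the path $\theta w_ie_2$ stays in $C$ for small $\eps$. It is the noiseless solution for $b_i$, with reflection term $\nu te_1$. Hence
\begin{equation}\label{gap}
|\tau_1(T)-\tau_0(T)|^2=(w_1(T)-w_0(T))^2\delta.
\end{equation}

\emph{Step 3: the deflection.} Let $(X,Y)$ solve (\ref{main}) with drift $b_0$. By Step 1 and Proposition \ref{smallnoise}, the event
\[
\{{\rm Leb}(\mathcal T)\ge\pi_1T/8\}\cap\{\|X\|_\infty\le r/2\}\cap\{\eps\|B_2\|_\infty\le\mu\theta/4\}
\]
has probability at least $\pi_1/4$ for small $\eps$. We work on this event. Only the faces with inward normals $e_1$ and $e_1+\theta e_2\pm e_3$ can be active. So $A:=Y_2/\theta$ is nondecreasing, $|DY_3|\le DA$, and $DY_1=DA$ on $\{X_1>0\}$. Also,
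\begin{equation}\label{second}
X_2(t)=\eps B_2(t)-\mu\theta t/T+\theta A(t).
\end{equation}

Suppose that $A(T/2)<\mu$. Then $\theta X_2\le2\delta$ on $[0,T/2]$, and the constraint defining $C$ gives $|X_3|\le X_1+3\delta$ there. By Riesz's rising sun lemma, the set
\[
\mathcal B:=\{t\le T/2:A(s,t)>\nu(t-s)/2\text{ for some }s\in[0,t[\}
\]
has Lebesgue measure at most $2\mu/\nu$. Let $t\in[0,T/2]\setminus\mathcal B$, and let $s$ be the last zero of $X_1$ in $[0,t]$. Then
\[
X_1(t)=\eps B_1(s,t)-\nu(t-s)+A(s,t)\le Q(t).
\]
If $t\in\mathcal T$ and neither $t$ nor $t+\delta$ lies in $\mathcal B$, it follows that
\[
A(t,t+\delta)\ge|Y_3(t,t+\delta)|\ge\eps|B_3(t,t+\delta)|-|X_3(t)|-|X_3(t+\delta)|\ge\delta.
\]
Therefore, for $\delta\le T/4$,
\[
\delta A(T/2)\ge\int_0^{T/4}A(t,t+\delta)dt\ge\delta\Big(\frac{\pi_1T}8-\frac{4\mu}\nu\Big)\ge\delta\mu,
\]
a contradiction.

So $A(T/2)\ge\mu$. Applying (\ref{second}) on $[0,T/2]$ and on $[T/2,T]$ gives $X_2\ge-3\mu\theta/4$ on all of $[0,T]$. Thus $b_1=b_0$ along $X$, and the result follows from (\ref{lecam}), (\ref{coupling}) and (\ref{gap}).
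\end{proof}

Two finer questions for $H<1/2$ are not settled here: whether a logarithmic factor is needed in Theorem \ref{lower}.(2), and what the minimax rate is over planar sets that do not move.

\end{document}
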